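# OPTIMAL RATES OF INTERMITTENT ESTIMATION FOR FINITARILY MARKOVIAN PROCESSES WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

Morvai and Weiss estimated the conditional distribution of the next output of a finitarily Markovian process along stopping times of density one. Their rate is a power of $n$ which deteriorates as the exponential tail of the look back time gets heavier. We show that this loss can be avoided. For any $\omega_n\to\infty$, a single scheme of density one has error at most $\omega_n\sqrt{\log\log n/n}$, eventually almost surely, whenever the tail exponent exceeds the entropy rate. Neither quantity has to be known, and $\omega_n$ cannot be replaced by a constant. What the tail does govern is the number of skipped times. We determine the exact trade-off between the exponents of the error, of the number of skipped times and of the number of inaccurate estimates, in a range of tails strictly larger than that of Morvai and Weiss.

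*Keywords:* intermittent estimation, stationary processes, optimal rates

*Classification:* 62G05, 60G25, 60G10

## 1. INTRODUCTION

An observer reads the outputs $X_0,X_1,\dots$ of an unknown stationary and ergodic process over $d$ letters, and wants the conditional distribution of the next output. The process is **finitarily Markovian** if this distribution, given the whole past, is determined by a finite stretch of that past. The least length $\tau$ of such a stretch is the **look back time**. Even in this class no estimator is almost surely consistent at all times (Ryabko [13]). In **intermittent estimation** the observer may therefore skip some times, and answers only at stopping times $\lambda_1<\lambda_2<\cdots$.

For all finitarily Markovian processes, Morvai and Weiss obtained consistency along stopping times of positive density [5], and then of density $1-\epsilon$ [7]. They gave rates for renewal processes in [8]. The closest earlier result is Theorem 4.1 of their paper [9], with its Corollary 4.2. It concerns the class $FMEXPTAIL(R)$ of processes for which $P(\tau>k)$ is exponentially smaller than $R^k$. Put
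$$\gamma=\frac{\log d}{\log(1/R)}. \tag{1}$$
If $\gamma<1$ and $0<\delta<(1-\gamma)/2$, their scheme, tuned to $R$, has $\lambda_n/n\to1$ and error $o(\lambda_n^{-\delta})$ almost surely. (The parameter called $\gamma$ in [9] is any number between (1) and $1$.)

We improve this theorem in two ways. First, for any $\omega_n\to\infty$ we obtain the error $\omega_n\sqrt{\log\log n/n}$ along stopping times of density one. One scheme does this for all the classes treated in [9]. It also covers arbitrarily slow exponential tails, as long as the tail exponent exceeds the entropy rate. Both the rate and the entropy threshold are sharp.

Second, we count the skipped times. Suppose that up to time $n$ the scheme may skip $O(n^{1-a})$ times and may miss the accuracy $o(n^{-\delta})$ at $O(n^{1-b})$ times. For every $0<R<1$ we show that this can be achieved on $FMEXPTAIL(R)$ if
$$\min(a,b)+\gamma\min(b,1-2\delta)<1-2\delta. \tag{2}$$
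It cannot be achieved if the inequality is strictly reversed, provided that $\gamma\le2$ or $a\ge b$. In the setting of [9], where $\gamma<1$ and $b=1$, every $\delta<1/2$ is thus possible, and the optimal growth exponent of $\lambda_n-n$ is $1-(1-\gamma)(1-2\delta)$. We do not settle the case of equality in (2), nor the necessity of (2) when $\gamma>2$ and $a<b<1$.

The estimator is a frequency count, as in [9]. The gain comes from the choice of words. In [9] they are so long that eventually every current word determines the next conditional distribution. Here only the frequently seen words need this property, and the maximal ergodic inequality shows that much shorter words will do. Entropy already appears in a recurrence estimate in [9], where it is then bounded by $\log d$; here it is learned from the data.

Weighing mistakes against refusals to answer is an idea from learning theory, cf. Sayedi, Zadimoghaddam and Blum [14]. The sources of the ideas in the lower bounds are named where they are used. A survey of the area is [10].

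Section 2 introduces the classes of processes. Section 3 defines the stopping times and bounds the number of skipped times. Sections 4 and 5 give the rates for conditional distributions and conditional expectations. Section 6 contains the lower bounds, and the Appendix lists the standard results that we use.

## 2. CLASSES OF PROCESSES

Throughout, $\{X_n\}_{n=-\infty}^\infty$ is stationary and ergodic, with values in a set $\mathcal X$ of $d$ letters, $2\le d<\infty$. We write $X_m^n=(X_m,\dots,X_n)$. The probability of a word $w$ is $p(w)$, and $p(x|w)=p(wx)/p(w)$. The symbols $\log$ and $\ln$ denote logarithms to base $2$ and $e$, and $H$ is the entropy rate in bits.

**Definition 2.1.** A word $w$, possibly empty, is a *memory word* if $p(w)>0$ and $p(\cdot|zw)=p(\cdot|w)$ for every word $z$ with $p(zw)>0$. The *look back time* at $t$ is
$$\tau_t=\inf\{k\ge0: X_{t-k+1}^t\text{ is a memory word}\}.$$

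A word of positive probability which ends in a memory word is again a memory word. So, almost surely, $\tau_t\le k$ if and only if $X_{t-k+1}^t$ is a memory word. In that case, if $k\le t+1$,
$$P(X_{t+1}=x|X_0^t)=p(x|X_{t-k+1}^t). \tag{3}$$

**Definition 2.2.** Let $\rho=\limsup_{k\to\infty}P(\tau_0>k)^{1/k}$. For $0<R<1$, the class $FMEXPTAIL(R)$ of [9] consists of the processes with $\rho<R$. The class $\mathcal E$ consists of the processes with $\rho<2^{-H}$.

Every process with $\rho\le1/d$ is in $\mathcal E$. Indeed, either $H<\log d$, or the process is independent and uniform, and then $\rho=0$. Hence $\mathcal E$ contains all processes covered by Theorem 4.1 of [9].

**Example 2.3.** Fix $0<q<1$ and $0<\eta<1$. Consider the binary renewal process in which the distance $G$ between consecutive ones satisfies
$$P(G=1)=1-\eta,\qquad P(G=2i)=\eta(1-q^2)q^{2i-2}\quad(i\ge1).$$
A word of positive probability is a memory word exactly when it contains a one, since the parity of a run of zeros matters. Thus $P(\tau_0>k)=p(0^k)$ and $\rho=q$. The entropy rate $H(G)/E(G)$ tends to zero with $\eta$. So $\mathcal E$ contains processes with any prescribed $\rho\in(0,1)$.

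## 3. THE SCHEMES AND THEIR STOPPING TIMES

At each time $t\ge1$, a *scheme* looks at $X_0^t$ and either skips $t$ or gives an estimate $\hat p_t(\cdot)$. The times of the estimates are $\lambda_1<\lambda_2<\cdots$. At these times the error is
$$\Delta_t=\max_{x\in\mathcal X}\left|\hat p_t(x)-P(X_{t+1}=x|X_0^t)\right|,$$
and at skipped times we put $\Delta_t=0$. Let
$$S_n=\#\{1\le t\le n: t\text{ is skipped}\},\qquad F_n(\delta,\epsilon)=\#\{1\le t\le n:\Delta_t>\epsilon t^{-\delta}\}.$$
We have $\lambda_n-n=S_{\lambda_n}$. The scheme has *density one* for a process if $S_n=o(n)$ almost surely. Equivalently, $\lambda_n/n\to1$ almost surely.

**Definition 3.1.** Let $0\le\delta<1/2$ and $a,b\in(0,1]$. The triple $(\delta,a,b)$ is *attainable for $R$* if there is a scheme such that, for every process in $FMEXPTAIL(R)$ and every $\epsilon>0$, almost surely
$$S_n=O(n^{1-a})\quad\text{and}\quad F_n(\delta,\epsilon)=O(n^{1-b}).$$
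The implied constants may depend on the process, on $\epsilon$ and on the realization.

Thus $a=1$ means that eventually no time is skipped, and $b=1$ means that $\Delta_t=o(t^{-\delta})$.

Our schemes work in the epochs $T_r=\{2^r,\dots,2^{r+1}-1\}$, $r\ge0$. They use deterministic word lengths $k_r\to\infty$ with $k_r=O(r)$. The finitely many epochs with $k_r>2^r$ are skipped. In the other epochs, for $t\in T_r$, put
$$W_t=X_{t-k_r+1}^t,\qquad N_t=\#\{i\in T_r: i<t,\ W_i=W_t\}.$$
The estimate, when one is given, is
$$\hat p_t(x)=\frac{\#\{i\in T_r: i<t,\ W_i=W_t,\ X_{i+1}=x\}}{N_t}.$$

There are two rules for deciding when to estimate. The **quota rule**, with positive integers $J_r$, estimates at $t\in T_r$ if and only if $N_t\ge J_r$. Each word causes at most $J_r$ skips, so for large $r$ at most $d^{k_r}J_r$ times of $T_r$ are skipped.

For the **entropy rule** we assume $k_r=o(r)$. Let $\hat H_r$ be a function of $X_0^{2^r}$ which tends to $H$ almost surely for every process. One such estimator is given after Lemma 7.1. The rule estimates at $t\in T_r$ if and only if
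$$N_t\ge2^{r-k_rh_t},\qquad\text{where}\quad h_t=\hat H_r+2^{-r}(S_{t-1}-S_{2^r-1}).$$
Each skip lowers the threshold for the rest of the epoch. This feedback makes up for the absence of rates in the entropy theorem.

**Theorem 3.2.** For every stationary and ergodic process over $\mathcal X$, the entropy rule satisfies $\lambda_n/n\to1$ and $h_t\to H$ almost surely.

*Proof.* Both claims follow if the number of skipped times in $T_r$ is $o(2^r)$ almost surely. Fix $\eta>0$ and let
$$G_k=\{w\in\mathcal X^k: p(w)\ge2^{-k(H+\eta)}\},\qquad\text{so that}\quad |G_k|\le2^{k(H+\eta)}.$$
Let $B_K$ be the event that $X_0^{k-1}\notin G_k$ for some $k\ge K$. By Lemma 7.1, $P(B_K)\to0$. Since $k_r\to\infty$, the ergodic theorem gives, for every $K$,
$$\limsup_{r\to\infty}2^{-r}\#\{t\in T_r: W_t\notin G_{k_r}\}\le2P(B_K)$$
almost surely. So only $o(2^r)$ times $t\in T_r$ have $W_t\notin G_{k_r}$.

For large $r$ we have $\hat H_r\ge H-\eta$. After $\lceil3\eta2^r\rceil$ skips in $T_r$ we then have $h_t\ge H+2\eta$, and any further skip requires $N_t<2^{r-k_r(H+2\eta)}$. At the successive occurrences of a given word, $N_t$ equals $0,1,2,\dots$. The number of further skips with $W_t\in G_{k_r}$ is therefore at most
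$$|G_{k_r}|\left(1+2^{r-k_r(H+2\eta)}\right)\le d^{k_r}+2^{r-\eta k_r}=o(2^r).$$
In all, at most $(3\eta+o(1))2^r$ times of $T_r$ are skipped. Now let $\eta\to0$ along a sequence. □

## 4. RATES FOR THE CONDITIONAL DISTRIBUTION

The first lemma says that frequent words are memory words, however slowly $k_r$ grows.

**Lemma 4.1.** Let $\rho<q<1$. Almost surely, for all large $r$,
$$\#\{t\in T_r:\tau_t>k_r\}<2^rq^{k_r}, \tag{4}$$
and every $t\in T_r$ with $N_t\ge2^rq^{k_r}$ has $\tau_t\le k_r$.

*Proof.* By Lemma 7.2,
$$P\left(\sup_{n\ge1}\frac1n\#\{0\le t<n:\tau_t>k\}\ge\frac{q^k}2\right)\le\frac{2P(\tau_0>k)}{q^k}.$$
The right side is summable in $k$. So almost surely the supremum is less than $q^k/2$ for all large $k$. Taking $k=k_r$ and $n=2^{r+1}$ gives (4). If $\tau_t>k_r$, then $W_t$ is not a memory word. All its occurrences in $T_r$ are then counted in (4), and hence $N_t<2^rq^{k_r}$. □

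**Lemma 4.2.** Let $J_r>0$ be deterministic numbers. Almost surely, for all large $r$, every $t\in T_r$ with $\tau_t\le k_r$ and $N_t\ge J_r$ satisfies
$$\Delta_t\le u_r:=\sqrt{\frac{k_r\ln d+2\ln r}{2J_r}}.$$

*Proof.* Fix a large $r$, a memory word $w$ of length $k_r$ and a letter $x$. For $t\in T_r$ put
$$V_t=\sum_{i=2^r}^{t-1}I_{\{W_i=w\}},\qquad M_t=\sum_{i=2^r}^{t-1}I_{\{W_i=w\}}\left(I_{\{X_{i+1}=x\}}-p(x|w)\right).$$
By (3) and Lemma 7.3, both sequences $\exp(\pm4u_rM_t-2u_r^2V_t)$ are supermartingales for $\sigma(X_0^t)$, with initial value $1$. If $V_t\ge J_r$ and $|M_t|>u_rV_t$ for some $t\in T_r$, then one of them exceeds $\exp(2u_r^2J_r)=d^{k_r}r^2$. This has probability at most $2d^{-k_r}r^{-2}$. The sum over $w$ and $x$ is at most $2dr^{-2}$, and the Borel–Cantelli lemma applies. □

**Theorem 4.3.** Let $0<\omega_t\to\infty$. Choose $k_r\to\infty$ so slowly that $k_r=O(\ln r)$ and $d^{k_r}=o(\min_{t\in T_r}\omega_t)$, and use the entropy rule. Then for every process in $\mathcal E$, almost surely, $\lambda_n/n\to1$ and
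$$\max_{x\in\mathcal X}\left|\hat p_{\lambda_n}(x)-P(X_{\lambda_n+1}=x|X_0^{\lambda_n})\right|<\omega_{\lambda_n}\sqrt{\frac{\log\log\lambda_n}{\lambda_n}}$$
for all large $n$.

*Proof.* Choose $q$ with $\rho<q<2^{-H}$. Theorem 3.2 gives density one and $h_t\to H\le\log d$. So eventually $2^{-h_t}\ge\max(q,d^{-2})$. For large $r$, every time $t\in T_r$ of estimation therefore satisfies
$$N_t\ge2^rq^{k_r}\quad\text{and}\quad N_t\ge2^rd^{-2k_r}.$$
The first inequality and Lemma 4.1 give $\tau_t\le k_r$. The second lets us apply Lemma 4.2 with $J_r=2^rd^{-2k_r}$, which yields
$$\Delta_t\le d^{k_r}\sqrt{\frac{k_r\ln d+2\ln r}{2^{r+1}}}=o\left(\omega_t\sqrt{\frac{\log\log t}{t}}\right).\qquad\square$$

**Theorem 4.4.** Let $0<R<1$ and let $\gamma$ be given by (1). Every triple $(\delta,a,b)$ satisfying (2) is attainable for $R$.

*Proof.* Put $b'=\min(b,1-2\delta)$ and use the quota rule with
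$$k_r=\left\lceil\frac{b'r}{\log(1/R)}\right\rceil,\qquad J_r=\left\lceil(r+1)^22^{2\delta r}\right\rceil.$$
Then $R^{k_r}\le2^{-b'r}$ and $d^{k_r}\le d\,2^{\gamma b'r}$. Summing $d^{k_r}J_r$ over the epochs gives, for every sequence of outputs,
$$S_n=O\left(n^{2\delta+\gamma b'}\log^2n\right). \tag{5}$$

Take a process in $FMEXPTAIL(R)$ and $\epsilon>0$. In Lemma 4.2 we have $u_r=O(r^{-1/2}2^{-\delta r})$. So almost surely, for large $r$, a time $t\in T_r$ can have $\Delta_t>\epsilon t^{-\delta}$ only if $\tau_t>k_r$. Now apply Lemma 4.1 with $q=R$.

If $b<1-2\delta$, then (4) leaves at most $2^{(1-b)r}$ such times in $T_r$. If $b\ge1-2\delta$, then $J_r\ge2^rR^{k_r}$, so eventually every time of estimation has $\tau_t\le k_r$. In both cases $F_n(\delta,\epsilon)=O(n^{1-b})$.

By (2) and (5), $S_n=O(n^{1-\min(a,b)})$. This finishes the case $a\le b$. If $a>b$, give an arbitrary estimate at each time that the quota rule skips. Then nothing is skipped, and $F_n(\delta,\epsilon)$ increases by $O(n^{1-b})$. □

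Taking $b=1$ in this proof gives the following.

**Corollary 4.5.** Let $0<R<1/d$ and $0\le\delta<1/2$. There is a scheme such that
$$\lambda_n=n+O\left(n^{1-(1-\gamma)(1-2\delta)}\log^2n\right)$$
for every sequence of outputs, and $\Delta_{\lambda_n}=o(\lambda_n^{-\delta})$ almost surely for every process in $FMEXPTAIL(R)$.

For example, let $d=2$ and $R=1/4$. Then [9] gives $\delta<1/4$ and $\lambda_n=n+o(n)$. The corollary gives every $\delta<1/2$, with $\lambda_n=n+O(n^{1/2+\delta}\log^2n)$. By Theorem 6.4, the exponent $1/2+\delta$ cannot be lowered.

## 5. RATES FOR THE CONDITIONAL EXPECTATION

For $g:\mathcal X\to\mathbb R$ let $\hat E_t=\sum_xg(x)\hat p_t(x)$.

**Corollary 5.1.** Theorems 4.3 and 4.4 and Corollary 4.5 remain true when the error at a time of estimation is measured by $|\hat E_t-E(g(X_{t+1})|X_0^t)|$.

*Proof.* This error is at most $\Delta_t\sum_x|g(x)|$. The constant factor is absorbed by the little-$o$ bound in the proof of Theorem 4.3, and by the arbitrary $\epsilon$ in Definition 3.1. □

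## 6. THE OPTIMALITY OF THE RATES

All our counterexamples come from one construction. Call two of the letters $0$ and $1$. Let $m\ge2$ and $L=m^2+2m+4$, and let $\mathcal Y$ be a set with at most $d^{m^2}$ elements. Assign to each $y\in\mathcal Y$ its own $m$-tuple $(v_1,\dots,v_m)$ of words in $\mathcal X^m$. Encode a pair $(y,z)\in\mathcal Y\times\{0,1\}$ by the block
$$0^{m+1}\,1\,v_1\,1\,v_2\,1\cdots v_m\,1\,z\,1$$
of length $L$. In a concatenation of blocks, $0^{m+1}$ appears only at the beginnings of the blocks.

Let $\{Y_i\}$ be independent and identically distributed in $\mathcal Y$, and put $\bar Y_i=(Y_i,Y_{i-1},\dots)$. For a word $w$ over $\mathcal Y$, let $[w]$ be the set of sequences which begin with $w$. We say that $w$ *occurs at* $i$ if $\bar Y_i\in[w]$. Given a measurable $f:\mathcal Y^{\mathbb N}\to[-1/4,1/4]$, put
$$Z_i=I_{\{\xi_i\le1/2+f(\bar Y_i)\}},$$
where the $\xi_i$ are uniform on $[0,1]$ and independent of each other and of $Y$.

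The *process of $f$* is the concatenation of the blocks of the pairs $(Y_i,Z_i)$. Block $i$ begins at time $iL-U$, where $U$ is uniform on $\{0,\dots,L-1\}$ and independent of everything else.

Put $t_i=(i+1)L-U-3$, so that $X_{t_i+1}=Z_i$. For $i\ge1$ we have $i\le t_i\le2Li$. The data $X_0^{t_i}$ are a function of $U$, $Y_0^i$ and $Z_0^{i-1}$, and they determine $U$ and $Y_1^i$. So if $f$ is constant on $[w]$ and $w$ occurs at $i\ge|w|\ge1$, then
$$P(X_{t+1}=1|X_0^t)=\tfrac12+f(\bar Y_i)\qquad\text{at } t=t_i. \tag{6}$$

Let $\psi_k$ be the total probability of the words $w\in\mathcal Y^k$ for which $f$ is not constant on $[w]$.

**Lemma 6.1.** The process of $f$ is stationary and ergodic, and
$$H\le\frac{\log|\mathcal Y|+1}{L},\qquad \rho^L\le\limsup_{k\to\infty}\psi_k^{1/k}.$$

*Proof.* The sequence $(Y_i,Z_i)$ is a factor of an independent identically distributed sequence, and so it is ergodic. The process of $f$ is a factor of the tower of height $L$ over it. This gives stationarity, ergodicity and the entropy bound.

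Suppose that the next letter lies in block $i$. The last $(k+2)L$ letters reveal the position in that block, its part seen so far, and $Y_{i-k}^{i-1}$. The variable $Y_i$ is independent of $U$ and of all earlier blocks. So if the next letter is not the bit $Z_i$, these $(k+2)L$ letters form a memory word. If it is the bit $Z_i$, then $Y_i$ has been seen too, and they form a memory word whenever $f$ is constant on $[Y_iY_{i-1}\cdots Y_{i-k+1}]$. Thus $P(\tau_0>(k+2)L)\le\psi_k$, which gives the bound on $\rho$. □

When $f$ is chosen at random, it is independent of $(U,Y,\xi)$, and $\mathbf P$, $\mathbf E$ refer to the joint distribution. Errors are always measured against the process of the chosen $f$.

We first show that $\omega_t$ cannot be removed from Theorem 4.3. For a single parameter the need for an iterated logarithm goes back to Farrell [3]. Accumulating testing errors over geometric scales is the method of Duchi and Haque [2]. We apply this idea to ever rarer words.

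**Theorem 6.2.** Let $0<R<1$. If a scheme has density one for every process in $FMEXPTAIL(R)$, then for some process in this class
$$\limsup_{n\to\infty}\Delta_{\lambda_n}\sqrt{\frac{\lambda_n}{\log\log\lambda_n}}=\infty\quad\text{almost surely.}$$

*Proof.* Take $m=2$, $\mathcal Y=\{1,2\}$ and $P(Y_0=1)=s\in(0,R^L)$. Let $f=\theta_j$ on $[1^j2]$ for $j\ge0$, and $f=0$ at the remaining point. Here the $\theta_j$ are independent and uniform on $[-1/4,1/4]$. Write $P_\theta$ for the distribution given $\theta=(\theta_j)$. Since $\psi_k\le s^k$, all these processes are in $FMEXPTAIL(R)$.

It suffices to show that the upper limit is infinite $\mathbf P$-almost surely. If not, there are $C,\eta>0$ such that it is less than $C$ with probability greater than $3\eta$. Fix $j$ with $700C^2s^j\le\eta$, and put
$$n_r=100^r,\qquad e_r=2C\,10^{-r}\sqrt{\ln r}.$$
Let $\hat\theta_r=\hat p_{t_i}(1)-1/2$, where $i$ is the first index in $(n_r,2n_r]$ such that $1^j2$ occurs at $i$ and $t_i$ is not skipped. If there is none, let $\hat\theta_r=0$. By density one and the ergodic theorem, almost surely such an index exists for all large $r$. By (6), for large $r_0$ the event
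$$G=\{|\hat\theta_r-\theta_j|\le e_r\text{ for all }r\ge r_0\}$$
has $\mathbf P(G)>3\eta$. Take $r_0$ so large that also $4e_{r+1}\le e_r$ for $r\ge r_0$, and $8e_{r_0}\le\eta$. Then the set
$$\Theta=\{\theta: P_\theta(G)\ge\eta,\ \theta_j\le1/4-4e_{r_0}\}$$
has probability at least $\eta$.

For real $u$, let $B_r(u)$ be the event that $r$ is the first index $r'\ge r_0$ with $|\hat\theta_{r'}-u|>2e_{r'}$. Given $\theta\in\Theta$ and $r\ge r_0$, obtain $\theta'$ by adding $4e_r$ to $\theta_j$. On $G$ we have $|\hat\theta_r-\theta_j'|\ge3e_r$, while
$$|\hat\theta_{r'}-\theta_j'|\le e_{r'}+4e_r\le2e_{r'}\qquad(r_0\le r'<r).$$
Hence $P_\theta(B_r(\theta_j'))\ge\eta$.

This event depends only on $(U,Y,Z_0^{2n_r-1})$. Conditioning on $(U,Y)$ and using Lemma 7.4, the relative entropy between the distributions of these variables under $P_\theta$ and $P_{\theta'}$ is at most
$$2n_rs^j\cdot\tfrac{16}{3}(4e_r)^2\le700C^2s^j\ln r\le\eta\ln r.$$
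The same lemma now gives $P_{\theta'}(B_r(\theta_j'))\ge2^{-1/\eta}/r$. Integrate over $\theta\in\Theta$. By translation invariance of Lebesgue measure,
$$\mathbf P(B_r(\theta_j))\ge\frac{\eta\,2^{-1/\eta}}{r}\qquad(r\ge r_0).$$
These events are disjoint and the harmonic series diverges, a contradiction. □

Next we show that the threshold $2^{-H}$ in the definition of $\mathcal E$ is the right one at every level of entropy. The proof is a diagonal construction in the manner of [13], [6] and [7].

**Theorem 6.3.** Let $0<h\le\log d$ and $2^{-h}<R<1$. Suppose that a scheme has density one for every process in $FMEXPTAIL(R)$ with $H\le h$. Then for one of these processes
$$P\left(\limsup_{n\to\infty}\Delta_{\lambda_n}\ge1/4\right)>0.$$

*Proof.* Choose $h'$ with $\log(1/R)<h'<h$ and put $D=\lceil2^{h'L}\rceil$. Take $m$ so large that $D\le d^{m^2}$ and $\log D+1\le hL$. Let $Y_i$ be uniform on $\{1,\dots,D\}$.

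We choose integers $1=j_1<j_2<\cdots$ and words $w_\nu$ beginning with $1^{j_\nu}2$. The function $f$ will be a constant $\pm1/4$ on each $[w_\nu]$ and zero elsewhere. Whether finitely or infinitely many words are used, they have at most $k+1$ prefixes of length $k$. So $\psi_k\le(k+1)D^{-k}$, and by Lemma 6.1 all the resulting processes are in the required class.

Suppose that $w_1,\dots,w_{\nu-1}$, their signs and $j=j_\nu$ have been chosen. Consider the process which they define. Put $\pi=D^{-j-1}$, and for large $l$ put $n=\lfloor D^l/4\rfloor$. Call $i\in(n,2n]$ *fresh* if $1^j2$ occurs at $i$, the time $t_i$ is not skipped, and the word of length $l$ occurring at $i$ occurs at no $i'\in[0,i)$.

For $i'<i$, the event that the same word of length $l$ occurs at $i$ and $i'$ has probability $D^{-l}$ and is independent of $Y_{i'+1}^i$. So the probability that $1^j2$ occurs at $i$ and the last requirement fails is at most
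$$(2n\pi+j)D^{-l}\le\pi/2+o(1)\qquad(l\to\infty).$$
Density one gives $E(S_{4Ln})=o(n)$. The expected number of fresh indices is therefore at least $(1/2-o(1))n\pi$.

There are $\pi D^l$ words of length $l$ beginning with $1^j2$, and each occurs at no more than one fresh index. So for large $l$ one of them, which we take as $w_\nu$, occurs at a fresh index $i$ with probability at least $1/10$. With probability at least $1/20$ this happens with $\hat p_{t_i}(1)$ on one fixed side of $1/2$. Choose the sign of $f$ on $[w_\nu]$ so that $1/2+f$ is on the other side. Since $i$ is fresh, this change does not alter $X_0^{t_i}$.

Finally take $j_{\nu+1}>j_\nu$ so large that $1^{j_{\nu+1}}$ occurs in $[0,2n]$ with probability at most $1/40$. Outside that event the later stages do not alter $X_0^{t_i}$ either. By (6), for the final process, with probability at least $1/40$ some $i\in(n,2n]$ has $\Delta_{t_i}\ge1/4$. This holds for every $\nu$, and $n\to\infty$ with $\nu$. Fatou's lemma completes the argument. □

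The last theorem is the converse of Theorem 4.4. We hide small biases on random subtrees of a tree of words, so that a scheme must either skip many unbiased words or err on the biased ones. Bounding the second moment of a likelihood ratio to hide a structure in a graph is a known method, cf. Arias-Castro, Candès, Helgason and Zeitouni [1].

**Theorem 6.4.** Let $0<R<1$ and assume that $\gamma\le2$ or $a\ge b$. If
$$\min(a,b)+\gamma\min(b,1-2\delta)>1-2\delta,$$
then $(\delta,a,b)$ is not attainable for $R$.

*Proof.* **Step 1: the exponents.** There are $\alpha>0$ and $\beta\ge0$, with $\beta=0$ if $a\ge b$, such that
$$\alpha+(1-\gamma)^+\beta<a,\qquad\alpha+\beta<b,\qquad\alpha+(1-\gamma)^+\beta+\gamma(\alpha+\beta)>1-2\delta. \tag{7}$$
To see this, put $b'=\min(b,1-2\delta)$ and $a'=\min(a,b')$. The hypothesis gives $a'+\gamma b'>1-2\delta\ge b'$. Let
$$\beta_0=\frac{b'-a'}{\min(\gamma,1)},\qquad\alpha_0=b'-\beta_0>0.$$
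At $(\alpha_0,\beta_0)$ the three left sides in (7) equal $a'$, $b'$ and $a'+\gamma b'$. Now multiply $\alpha_0$ and $\beta_0$ by a number slightly less than $1$.

**Step 2: a random process in the class.** For an $m$ to be fixed shortly, put
$$D=\lfloor d^{m^2}/3\rfloor,\qquad s=R^L/4,\qquad\phi=\max(1/D,2s).$$
Let $\mathcal Y$ be the disjoint union of $\mathcal A$, $\mathcal B$ and $\{*\}$, where $|\mathcal A|=|\mathcal B|=D$. Spread the mass $s$ evenly over $\mathcal A$ and the mass $s/\phi\le1/2$ evenly over $\mathcal B$. The letter $*$ gets the remaining mass $\pi\ge1/4$.

For $j\ge1$ put $l=l_j=\lfloor j\beta/\alpha\rfloor$ and $n=n_j=\lceil s^{-j/\alpha}\rceil$. A *candidate* of level $j$ is a word $u{*}v$ with $u\in\mathcal A^j$ and $v\in\mathcal B^l$. The total probability of these candidates, and the probability of each one, are
$$\mu=\pi s^j(s/\phi)^l\qquad\text{and}\qquad q=\mu D^{-j-l}.$$
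As $j\to\infty$ we have $s^j\asymp n^{-\alpha}$ and $s^l\asymp n^{-\beta}$. As $m\to\infty$,
$$\frac{\log D}{\log(1/s)}\to\gamma,\qquad\frac{\log(1/\phi)}{\log(1/s)}\to\min(\gamma,1).$$
By (7) we can therefore fix $m$ and $\kappa>0$ so that, as $j\to\infty$,
$$n^{1-a}=o(n\mu),\qquad n^{1-b}=o(n\mu\phi^l),\qquad nq=o(n^{2\delta-\kappa}). \tag{8}$$
Next fix $K\ge1$ with $D^{j+l}=o(n^{\kappa K})$. Put $\eta=1/200$, and fix $0<\epsilon\le1/8$ with $\exp(16K\epsilon^2)\le1+\eta$.

For each $j$ and $u\in\mathcal A^j$, let $\mathcal T_u$ be a copy of the tree of words over $\mathcal B$ of length at most $l_j$. Identify its leaf $v$ with the candidate $u{*}v$. Declare each edge open with probability $\phi$ and give each leaf a fair random sign, all independently. A candidate is *active* if its path to the root is open.

The sets $[w]$ of distinct candidates are disjoint. If $w$ is an active candidate of level $j$, let $f=\pm2\epsilon n_j^{-\delta}$ on $[w]$, according to the sign of $w$. Let $f=0$ elsewhere.

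A word counted in $\psi_k$ either lies in $\mathcal A^k$ or has the form $u{*}v'$, where the path from the root of $\mathcal T_u$ to $v'$ is open. Hence
$$\mathbf E\psi_k\le s^k+\sum_{j=1}^{k-1}s^j(s/\phi)^{k-1-j}\phi^{k-1-j}\le ks^{k-1}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\psi_k\le(2s)^k$ for all large $k$. Since $2s<R^L$, the process of $f$ is almost surely in $FMEXPTAIL(R)$.

Two different occurrences of candidates of level $j$ cannot overlap. Otherwise one would begin inside the initial $\mathcal A$-part of the other, and would have $*$ among its first $j$ letters.

**Step 3: active candidates cannot be recognized.** Fix any scheme. We claim that for all large $j$, all $i\in(n,2n]$ and all candidates $w=u{*}v$ of level $j$,
$$\mathbf P(t_i\text{ is skipped}\mid O)+2\,\mathbf P(\Delta_{t_i}>\epsilon t_i^{-\delta}\mid O,\ w\text{ is active})\ge\tfrac12, \tag{9}$$
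where $O$ is the event that $w$ occurs at $i$.

Call $Y$ *regular* if no candidate of level $j$ occurs at more than $Kn^{2\delta}$ indices in $[0,i)$. Put $M=\lceil Kn^{2\delta}\rceil$. Since occurrences do not overlap, (8) gives, for large $j$,
$$\mathbf P(Y\text{ is not regular}\mid O)\le D^{j+l}\binom{2n}{M}q^M\le D^{j+l}\left(\frac{2enq}{M}\right)^M\le D^{j+l}n^{-\kappa K}=o(1). \tag{10}$$

Now condition on $U$, on a regular $Y$ for which $O$ holds, and on the edges and signs of all trees other than $\mathcal T_u$. The action of the scheme at $t_i$ is then a function of $Z_0^{i-1}$. Let $Q$ be the conditional distribution of $Z_0^{i-1}$. Let $Q_\pm$ be its distribution given, in addition, that $w$ is active with sign $\pm$. Let $Q_0$ be the distribution obtained by setting $f=0$ on all leaves of $\mathcal T_u$. Under $Q_0$ the bits are independent, and those at occurrences of leaves of $\mathcal T_u$ are fair.

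For a leaf $z$ of $\mathcal T_u$ put
$$\Lambda_z^\pm=\prod_{i'}\left(1\pm4\epsilon n^{-\delta}(2Z_{i'}-1)\right),\qquad\Lambda_z=\frac{\Lambda_z^++\Lambda_z^-}2,$$
where $i'$ runs over the occurrences of that leaf in $[0,i)$. For an inner vertex $z$ put
$$\Lambda_z=\prod_{z'\text{ child of }z}(1-\phi+\phi\Lambda_{z'}).$$
Averaging over edges and signs gives
$$\frac{dQ}{dQ_0}=\Lambda_{\rm root},\qquad\frac{dQ_\pm}{dQ_0}=\Lambda_v^\pm\prod_z(1-\phi+\phi\Lambda_z).$$
The last product is over the vertices $z$ which are off the path from the root to $v$ and have their parent on it. In each of these products the factors are independent and have mean one under $Q_0$.

Let $c_z$ be the variance of $\Lambda_z$ under $Q_0$. At a leaf, regularity gives
$$E_{Q_0}(\Lambda_z^\pm)^2\le(1+16\epsilon^2n^{-2\delta})^{Kn^{2\delta}}\le1+\eta,$$
and so $c_z\le\eta$ by convexity. If $l>0$, then $\beta>0$ and hence $\gamma\le2$, that is, $dR^2\le1$. In this case
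$$D\phi^2=\max(1/D,\,DR^{2L}/4)\le1/4.$$
At an inner vertex we thus have
$$1+c_z=\prod_{z'}(1+\phi^2c_{z'})\le\exp\left(\tfrac14\max_{z'}c_{z'}\right).$$
Since $e^{x/2}\le1+x$ on $[0,1]$, induction gives $c_z\le\eta2^{-k}$ at distance $k$ from the leaves. It follows that
$$E_{Q_0}\left(\frac{dQ}{dQ_0}\right)^2\le1+\eta,\qquad E_{Q_0}\left(\frac{dQ_\pm}{dQ_0}\right)^2\le(1+\eta)\exp\left(\frac\eta4\sum_{k\ge0}2^{-k}\right)\le1+2\eta.$$
By the Cauchy–Schwarz inequality, each of $Q,Q_+,Q_-$ differs from $Q_0$ on any event by at most $\frac12\sqrt{2\eta}=1/20$.

Let $G_0$ be the event that $t_i$ is skipped. Let $G_+$ and $G_-$ be the events that an estimate is given with $\hat p_{t_i}(1)\le1/2$ and $\hat p_{t_i}(1)>1/2$, respectively. These three events form a partition, so
$$Q(G_0)+Q_+(G_+)+Q_-(G_-)\ge17/20. \tag{11}$$
If $w$ is active with sign $\pm$, then on $G_\pm$ formula (6) gives $\Delta_{t_i}\ge2\epsilon n^{-\delta}>\epsilon t_i^{-\delta}$. The two signs are equally likely, and the variables on which we conditioned are independent of the edges and signs of $\mathcal T_u$. Integrating (11) and using (10) proves (9).

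**Step 4: counting.** Let $V$ be the number of $i\in(n,2n]$ at which a candidate of level $j$ occurs, and let $V'$ count those of them for which $t_i$ is skipped. Let $A$ be the number of $i\in(n,2n]$ at which an active candidate of level $j$ occurs, and let $A'$ count those of them with $\Delta_{t_i}>\epsilon t_i^{-\delta}$. Averaging (9) over $i$ and $w$ gives, for large $j$,
$$\mathbf E\frac{V'}{n\mu}+2\,\mathbf E\frac{A'}{n\mu\phi^l}\ge\frac12. \tag{12}$$

Suppose that the scheme attains $(\delta,a,b)$. We have $V'\le S_{4Ln}$ and $A'\le F_{4Ln}(\delta,\epsilon)$. By Step 2 and (8), both ratios in (12) tend to zero $\mathbf P$-almost surely. To contradict (12) it remains to show that they are bounded in mean square, and hence uniformly integrable.

Take a fixed set of candidates of level $j$ with total probability $\nu$. Its occurrences at two different indices are either independent or incompatible. So the number of its occurrences in $(n,2n]$ has second moment at most $n\nu+(n\nu)^2$. Since $V'\le V$ and $n\mu\to\infty$, this bounds the first ratio.

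For the second ratio, let $\Gamma$ be the number of active candidates of level $j$, so that $q\,\mathbf E\Gamma=\mu\phi^l$. It is a sum of $D^j$ independent variables. Each is the size of generation $l$ of a Galton–Watson process with binomial $(D,\phi)$ offspring. Since $D\phi\ge1$, each has variance
$$D\phi(1-\phi)\sum_{k=l-1}^{2l-2}(D\phi)^k\le l(D\phi)^{2l}.$$
Thus $\mathbf E\Gamma^2\le(1+lD^{-j})(\mathbf E\Gamma)^2$. Conditioning on the active set gives
$$\mathbf EA^2\le n\mu\phi^l+(1+lD^{-j})(n\mu\phi^l)^2.$$
Here $l=O(j)$, and $n\mu\phi^l\to\infty$ by (8). Since $A'\le A$, the second ratio is also bounded in mean square. The left side of (12) therefore tends to zero, a contradiction. □

## 7. APPENDIX

**Lemma 7.1.** (Shannon–McMillan–Breiman, cf. [15]; Ornstein and Weiss [11].) For a stationary and ergodic process over a finite alphabet, let $\zeta_k=\min\{i\ge k: X_i^{i+k-1}=X_0^{k-1}\}$. Then, almost surely,
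$$-\frac1k\log p(X_0^{k-1})\to H\qquad\text{and}\qquad\frac1k\log\zeta_k\to H.$$

In Section 3 one may therefore take $\hat H_r=k^{-1}\log\zeta_k$ for the largest $k\ge1$ with $\zeta_k+k\le2^r$, and $\hat H_r=0$ if there is no such $k$.

**Lemma 7.2.** (Maximal ergodic inequality, cf. [12].) If $\{V_t\}$ is stationary and nonnegative, and $c>0$, then
$$P\left(\sup_{n\ge1}\frac1n\sum_{t=0}^{n-1}V_t\ge c\right)\le\frac{E(V_0)}c.$$

**Lemma 7.3.** (Hoeffding [4]; Ville's inequality.) If $V$ has mean zero and takes values in an interval of length one, then $E(e^{uV})\le e^{u^2/8}$ for all real $u$. A nonnegative supermartingale with initial value $1$ ever reaches the level $c>0$ with probability at most $1/c$.

**Lemma 7.4.** Let $KL$ denote relative entropy with natural logarithms. For probability measures $P,Q$ and any event $B$,
$$P(B)\ln\frac1{Q(B)}\le KL(P\|Q)+\ln2.$$
For Bernoulli distributions $P,Q$ with parameters $u,v\in(0,1)$, we have $KL(P\|Q)\le(u-v)^2/(v(1-v))$.

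The first bound follows from the data processing inequality for the partition $\{B,B^c\}$, and the second from $\ln x\le x-1$.
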